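# The cost of testing weak causal invariance for a multivariate Gaussian target

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hidden confounding, the causal parents of a target still satisfy weak invariance: the structural error has the same distribution in every environment. We study the worst-case cost of testing this property for one candidate parent set, in linear Gaussian models with no instruments and unrestricted interventions on the predictors. Consider $m$ targets, at most $2m$ predictors, and rational covariance matrices of bit size at most $m$. With up to three environments, every violation that can be detected at all can be detected from $2^{m^{O(1)}}$ observations, and such violations can be recognized in polynomial time. With four environments, we construct well-conditioned models in which a causal effect is identified and equals $1/4$, yet its detection requires $2^{2^{m^{2-o(1)}}}$ observations. Deciding weak invariance from the exact covariance matrices becomes complete for the existential theory of the reals. Under the exponential time hypothesis, it cannot be done in time $2^{m^{2-\epsilon}}$ for any $\epsilon>0$. The exponent $2$ is optimal in both lower bounds.

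## 1 Introduction

Invariant causal prediction looks for the parents of a target $Y$ among the sets of predictors whose relationship with $Y$ is stable across environments (Peters et al., 2016). When a latent variable affects both $Y$ and its parents, regression coefficients need not be stable. The structural equation of $Y$ and the marginal distribution of its error still are. This property is called weak invariance.

Borriero et al. (2026) show that weak invariance survives marginalization over latent confounders and over latent mediators with linear effects. For a multivariate Gaussian target, their Theorem 2 characterizes the causal coefficients through the residual covariance matrix. The candidate coefficients must also solve moment equations involving the latent errors, and the resulting procedure uses instrumental variables. We ask how far the result can be improved by removing this input. The hypothesis to be tested is then that *some* coefficient matrix on the candidate set gives the same residual covariance in all environments.

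Efficient methods exist under additive interventions (Rothenhäusler et al., 2019; Wang et al., 2024). Three negative results are closest to ours. Gu et al. (2025) prove that finding a nontrivial invariant set is NP-hard. There the difficulty lies in the search, since each of the $2^p$ subsets of $p$ predictors is checked by least squares. Dörfler et al. (2024) prove that numerical identifiability in a given mixed graph is hard for the universal theory of the reals. They encode polynomial equations using at least one node per unknown. Schulman and Srivastava (2016) give discrete models in which an identified effect has a condition number exponential in a fractional power of the number of nodes.

In this paper, we show that the cost of testing a single set changes sharply between three and four environments. With three, classical results on quadratic forms give an explicit criterion and a singly exponential bound on the sample size. With four, a model with $m$ targets and at most $2m$ predictors can encode $m^{2-o(1)}$ arbitrary sum and product constraints on bounded real unknowns. This is essentially as many constraints as there are causal coefficients. It gives a doubly exponential lower bound on the sample size and a conditional lower bound on the running time, each with a nearly matching upper bound. All proofs are in the Appendix.

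## 2 Preliminaries

### 2.1 Weak invariance under hidden confounding

Let $X\in\mathbb R^p$ be the predictors, $Y\in\mathbb R^m$ the target, and $N=p+m$. In environment $e\in\{1,\dots,k\}$,

$$
X^e=\Psi_eH+\eta^e,\qquad Y^e=B^TX^e+\Gamma^TH+\delta_Y. \tag{1}
$$

The vectors $H,\eta^e,\delta_Y$ are independent, centred, nonsingular Gaussian, and $H$ is latent. The matrices $B,\Gamma$ and the laws of $H,\delta_Y$ do not depend on $e$. Interventions may change $\Psi_e$ and the covariance of $\eta^e$ arbitrarily. The parents of $Y$ correspond to the nonzero rows of $B$.

Write $V=(V^1,\dots,V^k)$ for the positive definite covariance matrices of $(X^e,Y^e)$, and put

$$
\Sigma_e(B)=\begin{pmatrix}-B\\ I\end{pmatrix}^{T}V^e\begin{pmatrix}-B\\ I\end{pmatrix},
\qquad
\mathcal B(V)=\{B\in\mathbb R^{p\times m}:\Sigma_1(B)=\dots=\Sigma_k(B)\}.
$$

**Definition 1.** A set $S\subseteq\{1,\dots,p\}$ is *weakly invariant* if some $B\in\mathcal B(V)$ has zero rows outside $S$. The set of positive definite tuples $V$ for which this holds is $\mathcal W_S$, and its closure among such tuples is $\overline{\mathcal W}_S$. We omit the subscript when $S=\{1,\dots,p\}$.

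Both sets restrict only the covariances of $(X_S,Y)$. Statements about $\mathcal W$ therefore apply to $\mathcal W_S$ after deleting the other predictors.

**Proposition 1.**

(a) *A matrix $B$ is the coefficient matrix of some model (1) with covariances $V$ if and only if $B\in\mathcal B(V)$.*

(b) *We have $V\in\overline{\mathcal W}$ if and only if the quadratic forms $V^1,\dots,V^k$ agree on some $m$-dimensional subspace of $\mathbb R^N$.*

By (a), declaring $X_1$ a parent amounts to rejecting $\mathcal W_S$ for $S=\{2,\dots,p\}$. The subspaces in (b) also appear in stationary subspace analysis (von Bünau et al., 2009).

### 2.2 Detectable violations

Suppose that each environment supplies $n$ independent observations of $(X,Y)$. Let $n^*(V,S)$ be the least $n$ for which some test of $\mathcal W_S$ at level $0.05$ has power at least $0.95$ at $V$. The test may depend on $V$, so lower bounds on $n^*$ apply to every procedure. We write $\|\cdot\|$ for the spectral norm and $\|V\|=\max_e\|V^e\|$.

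**Proposition 2.** *The number $n^*(V,S)$ is finite if and only if $V\notin\overline{\mathcal W}_S$. If $S=\{1,\dots,p\}$ and $V$ is at distance $\Delta>0$ from $\mathcal W$, then*

$$
n^*(V,S)=O\big(kN^2(1+\|V\|^2/\Delta^2)\big).
$$

Without a limit on the precision of $V$, the distance $\Delta$ can be arbitrarily small for trivial reasons. We say that $V$ has *bit size* at most $\tau\ge1$ if its entries are fractions with a common denominator, and this denominator and all numerators are at most $2^\tau$ in absolute value.

## 3 Causal models with at most three environments

Take $k=3$, setting $V^3=V^1$ if there are only two environments. Define

$$
Q(t)=(V^2-V^1)+t(V^3-V^1).
$$

**Theorem 1.** *For $k\le3$, we have $V\in\overline{\mathcal W}$ if and only if both of the following hold:*

(i) *for every real $t$, the matrix $Q(t)$ has at most $p$ positive and at most $p$ negative eigenvalues;*

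(ii) *for every principal minor $f$ of $Q(t)$ of order $2p$, the polynomial $(-1)^pf$ is a square in $\mathbb R[t]$.*

*If $V$ has bit size at most $\tau$, these conditions can be checked in time polynomial in $N$ and $\tau$. Moreover, for every $S$, either $n^*(V,S)=\infty$ or $n^*(V,S)\le2^{\tau N^{O(1)}}$.*

The criterion follows from theorems of Amer (1976) and Witt (1937), which are standard tools for intersections of two real quadrics; see Hassett et al. (2022). Here it shows that the lower bounds of the next section need four environments.

Condition (ii) is void when $p>m$, but it cannot be dropped in general. For example, let $p=m=1$ and let $Q(t)$ be proportional to $\left(\begin{smallmatrix}1&t\\ t&-1\end{smallmatrix}\right)$. Then (i) holds, but $1+t^2$ is not a square. Indeed, invariance would require both $B^2=1$ and $B=0$.

## 4 Causal models with four environments

### 4.1 The set of invariant coefficients

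An *elementary system* of size $L$ consists of $L$ equations of the forms

$$
x_a+x_b=x_c,\qquad x_ax_b=x_c,\qquad x_a=\xi\quad(\xi\in[0,1])
$$

in real unknowns $x_1,\dots,x_\nu$. Indices may coincide, and each unknown occurs at least once. We write $\mathcal X\subseteq\mathbb R^\nu$ for the solution set.

**Theorem 2.** *For every elementary system of size $L\ge2$ there are dimensions*

$$
m\le\sqrt L\;2^{O(\sqrt{\log L})},\qquad p\le2m,
$$

*covariance matrices $V=(V^1,\dots,V^4)$ with eigenvalues in $[4/5,6/5]$, and a linear map $\Lambda:\mathbb R^{p\times m}\to\mathbb R^\nu$ with the following properties.*

(a) *We have $\mathcal X\cap[-2,2]^\nu\subseteq\Lambda(\mathcal B(V))\subseteq\mathcal X$.*

(b) *Every $B\in\mathcal B(V)$ has norm one and first row $(x_1/4,0,\dots,0)$, where $x=\Lambda(B)$.*

(c) *For every $S$, if $V\in\overline{\mathcal W}_S$ then $V\in\mathcal W_S$.*

(d) *If all constants $\xi$ are $0$ or $1$, then $V$ has bit size $2^{O(\sqrt{\log L})}$ and is computable in polynomial time.*

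(e) *Changing one constant $\xi$ by $\epsilon$ changes only $V^4$, and by at most $|\epsilon|$ in Frobenius norm.*

The bound on $m$ is optimal up to the factor $L^{o(1)}$. Indeed, $L$ sum equations in disjoint unknowns have a solution set of dimension $2L$, so (a) forces $2L\le pm\le2m^2$.

The proof stores the unknowns as the entries of one matrix of order about $\sqrt L$. The obstacle is that the system multiplies single entries, whereas invariance supplies only ordinary matrix products, and only three matrix equations. We first compute entrywise products exactly with $L^{o(1)}$ matrix operations. We then merge all the resulting equations into three.

### 4.2 Sample size and running time

**Theorem 3.** *Fix $k\ge4$.*

(a) *For every large $m$ there are $p\le2m$ and a tuple $V$, of bit size $m^{o(1)}$ and with eigenvalues in $[4/5,6/5]$, with the following properties. The set $\mathcal B(V)$ is nonempty, and all its elements have norm one and first row $(1/4,0,\dots,0)$. For $S=\{2,\dots,p\}$,*

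$$
2^{2^{m^{2-o(1)}}}\le n^*(V,S)<\infty .
$$

(b) *For all $p,m,S$ and every $V$ of bit size at most $\tau$, either $n^*(V,S)=\infty$ or $n^*(V,S)\le2^{\tau2^{O(Nm)}}$.*

In (a), every model compatible with the distributions says that $X_1$ has effect $1/4$ on $Y_1$, and a large enough sample reveals that $X_1$ is a parent. Consider any procedure whose output is contained in the parent set with probability at least $0.95$ in every model (1). It needs doubly exponentially many observations to report $X_1$ with probability $0.95$. For $p\le2m$ and $\tau\le m$, the bound in (b) is $2^{2^{O(m^2)}}$, so the exponent $2$ is optimal.

A fourth environment never makes a given problem harder. By Theorem 1, for large $m$ no three of the environments in (a) reveal the effect at any sample size.

For the next result, $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of real polynomial equations. It contains NP. The exponential time hypothesis implies that 3-SAT with $c$ clauses cannot be solved in time $2^{o(c)}$ (Impagliazzo et al., 2001).

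**Theorem 4.** *Fix $k\ge4$. Given $S$ and a tuple $V$ of bit size at most $\tau$ with $p\le2m$, consider the problem of deciding whether $V\in\mathcal W_S$.*

(a) *The problem is $\exists\mathbb R$-complete.*

(b) *It can be solved in time $2^{O(m^2)}\tau^{O(1)}$. Under the exponential time hypothesis, it cannot be solved in time $2^{O(m^{2-\epsilon})}\tau^{O(1)}$ for any $\epsilon>0$.*

*The same statements hold for $\overline{\mathcal W}_S$. The lower bounds hold even if $V$ is known to come from a model (1) and $S=\{2,\dots,p\}$.*

Thus, under the exponential time hypothesis, one test costs far more in the worst case than the factor $2^p$ due to the search over subsets. This is a feature of multivariate targets. For $m=1$ and fixed $k$, membership in $\overline{\mathcal W}_S$ is decidable in polynomial time, by Proposition 1(b) and the algorithm of Barvinok (1993) for a fixed number of homogeneous quadratic equations.

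## 5 Conclusion

Weak invariance of a multivariate Gaussian target can be tested without instruments. With two or three environments, its testable content has an explicit description. With four, it is as complicated as an arbitrary elementary system in $m^{2-o(1)}$ bounded unknowns. Hence some additional information, such as the instruments used by Borriero et al. (2026) or a restriction on the interventions, is necessary for a useful worst-case guarantee.

Our lower bounds concern specially constructed models and say nothing about typical ones. In Theorem 3(a), we claim identification only for the effect of $X_1$, and not for the whole matrix $B$. It remains open whether $m^{2-o(1)}$ can be replaced by a constant multiple of $m^2$.

## Appendix

## A Proofs of the results in Sections 2–4

### Proof of Proposition 1

(a) In model (1), the law of $Y^e-B^TX^e=\Gamma^TH+\delta_Y$ does not depend on $e$.

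Conversely, let $B\in\mathcal B(V)$. The covariance matrices of $(X^e,Y^e-B^TX^e)$ are positive definite and share their lower right block $\Sigma$. They remain positive definite when $\Sigma$ is replaced by $\Sigma-\omega I$ for a small $\omega>0$. Take the new matrices as the covariances of $(X^e,H)$. Regressing $X^e$ on $H$ gives $\Psi_e$ and $\eta^e$. Finally, set $\Gamma=I$ and give $\delta_Y$ covariance $\omega I$.

(b) Call the column space of $\binom{-B}{I}$ a *graph*. Then $V\in\mathcal W$ exactly when the forms agree on a graph. Agreement on some $m$-dimensional subspace is a closed condition, because the Grassmannian is compact. Conversely, suppose that the forms agree on such a subspace $F$. There are orthogonal matrices $O$ arbitrarily close to $I$ such that $OF$ is a graph, and then $(OV^eO^T)_e\in\mathcal W$. ∎

### Proof of Proposition 2

For fixed $n$, the power of any test is continuous in $V$. It is therefore at most $0.05$ on $\overline{\mathcal W}_S$. For the remaining claims we may assume that $S=\{1,\dots,p\}$.

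Let $\hat V^e$ be the sample second moment matrices, and let $\gamma^2=20kN(N+1)/n$. Say that a tuple $U$ *fits* if

$$
\|(U^e)^{-1/2}\hat V^e(U^e)^{-1/2}-I\|\le\gamma\quad\text{for all }e.
$$

For the true tuple, each of these matrices has expected squared Frobenius norm $N(N+1)/n$. By Markov's inequality, the true tuple fits with probability at least $0.95$. So the test that rejects when no $U\in\mathcal W$ fits has level $0.05$.

If $U$ and $V$ both fit and $\gamma\le1/2$, then

$$
\frac{1-\gamma}{1+\gamma}V^e\preceq U^e\preceq\frac{1+\gamma}{1-\gamma}V^e,
$$

and hence $\|U-V\|\le4\gamma\|V\|$. The power at $V$ is thus at least $0.95$ once $\gamma\le1/2$ and $4\gamma\|V\|<\Delta$. ∎

### Proof of Theorem 1

*Step 1: passage to $\mathbb R(t)$.* Let $\beta=\beta_1+t\beta_2$ be the bilinear form of $Q(t)$. Amer's theorem says that $\beta_1,\beta_2$ vanish on a common real subspace of dimension $m$ if and only if $\beta$ vanishes on a subspace of dimension $m$ over $\mathbb R(t)$. One direction is immediate. Since Amer's dissertation is unpublished, we recall the reflection argument for the other; see also the preprint of Leep.

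Choose $v_1,\dots,v_m\in\mathbb R[t]^N$, independent over $\mathbb R(t)$, with all $\beta(v_i,v_j)=0$ and with the sum of their degrees $d_i$ minimal. Write $v_i=u_it^{d_i}+s_it^{d_i-1}+\cdots$. The $u_i$ are independent, since a relation among them would let us lower the largest degree involved. The two top coefficients of $\beta(v_i,v_j)$ give

$$
\beta_2(u_i,u_j)=0,\qquad \beta_1(u_i,u_j)+\beta_2(s_i,u_j)+\beta_2(u_i,s_j)=0.
$$

Suppose that $u=\sum c_iu_i$ has $\beta_1(u,u)\ne0$, and put $s=\sum c_is_i$. Then $\beta_2(s,u)=-\beta_1(u,u)/2$. The reflection $v\mapsto v-2\beta(v,u)u/\beta_1(u,u)$ preserves $\beta$ and maps $v_i$ to a polynomial vector of degree at most $d_i$. The new coefficients $u_i'$ of $t^{d_i}$ satisfy

$$
\sum c_iu_i'=u-2\,\frac{\beta_1(u,u)+\beta_2(s,u)}{\beta_1(u,u)}\,u=0.
$$

So a degree has dropped or the leading coefficients are dependent, contrary to minimality. Hence both forms vanish on the span of the $u_i$.

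*Step 2: the criterion.* Over $\mathbb R(t)$, decompose $Q$ into its radical, $w$ hyperbolic planes and an anisotropic form $Q_0$ of dimension $a$. The largest subspace on which $Q$ vanishes has dimension $N-w-a$. By Step 1 and Proposition 1(b),

$$
V\in\overline{\mathcal W}\iff w+a\le p.
$$

The rank of $Q$ is $2w+a$. There is a nonzero principal minor of this order, and every such minor equals $(-1)^w\det Q_0$ up to a square in $\mathbb R(t)$.

Let $V\in\overline{\mathcal W}$. Then (i) holds, because a subspace on which $Q(t)$ is definite meets the common $m$-dimensional subspace only at zero. Also $2w+a\le2p$, with equality only if $a=0$ and $w=p$. This gives (ii).

Conversely, assume (i), (ii) and $w+a>p$. If $a=0$, or if $Q_0(t)$ is definite for infinitely many $t$, then some $Q(t)$ has $w+a$ eigenvalues of one sign, contradicting (i). So $Q_0(t)$ is indefinite for all but finitely many $t$. By Witt (1937), a nondegenerate form over $\mathbb R(t)$ with this property is isotropic if its dimension is at least three. Hence $a=2$.

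Now (i) gives $w+1\le p<w+2$, so $p=w+1$ and the rank is $2p$. By (ii), $-\det Q_0$ is a square. Thus $Q_0$ is isotropic, a contradiction.

*Step 3: running time.* Rescale $V$ to have integer entries, and write $b$ for any bound of the form $\tau N^{O(1)}$. The case $Q=0$ is trivial. Otherwise, evaluating $Q$ at $N+1$ integers reveals its rank and a nonzero principal minor $f$ of that order.

The coefficients of $f$ have at most $b$ bits. Its zeros have modulus at most $2^b$, distinct zeros are at least $2^{-b}$ apart, and the real zeros can be isolated in polynomial time (Basu et al., 2006, Chapter 10).

The inertia of $Q(t)$ is constant on each real interval where $f\ne0$. At a zero of $f$, the numbers of positive and negative eigenvalues can only drop. So it suffices to check (i) at one rational point of at most $b$ bits in each interval.

If (i) holds, the rank is at most $2p$, and (ii) matters only when it equals $2p$. In that case $(-1)^pf\ge0$ on $\mathbb R$. Condition (ii) then says that all complex zeros of $f$ have even multiplicity, which square-free factorization decides.

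*Step 4: sample size.* We may assume that $S=\{1,\dots,p\}$ and $V\notin\overline{\mathcal W}$. By Proposition 2, it suffices to show that $\Delta\ge2^{-b}$.

Suppose that (i) fails, at a rational $t$ of at most $b$ bits. The product of the nonzero eigenvalues of a symmetric integer matrix is a nonzero integer. Hence the nonzero eigenvalues of $Q(t)$ have modulus at least $2^{-b}$. By Weyl's inequality, (i) fails for all tuples within distance $2^{-b}$ of $V$.

Suppose instead that (i) holds and (ii) fails. Then $f$ has a complex zero of odd multiplicity. On a circle of radius $2^{-b}$ around it, enclosing no other zero, we have $|f|\ge2^{-b}$ after enlarging $b$. By Rouché's theorem, the corresponding minor of any tuple within distance $2^{-b}$ has an odd number of zeros inside this circle. So (ii) fails for that tuple too. ∎

### Three lemmas for Theorem 2

For $Z\in\mathbb R^{h\times g}$ write $\hat Z=\binom{Z}{I_g}$. Given symmetric matrices $R_1,\dots,R_s$ of order $w=h+g$, consider the equations

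$$
Z^TZ=I_g,\qquad \hat Z^TR_i\hat Z=0\quad(i=1,\dots,s). \tag{2}
$$

The first lemma merges them into three. It adapts the familiar device, from wild matrix problems, of forcing a block structure with a diagonal matrix.

Put $p=h+sw$, $m=g+sw$ and

$$
D=\operatorname{diag}(0_h,I_w,2I_w,\dots,sI_w),\qquad D'=\operatorname{diag}(0_g,I_w,2I_w,\dots,sI_w).
$$

Split the rows of $B\in\mathbb R^{p\times m}$ into blocks $B_0,\dots,B_s$ of heights $h,w,\dots,w$. Split the rows of $I_m$ into blocks $F_0,\dots,F_s$ of heights $g,w,\dots,w$. Define

$$
G(B)=\sum_{i=1}^s\big[B_i^T(R_i+I)-F_i^T(R_i-I)\big]\begin{pmatrix}B_0\\ F_0\end{pmatrix}.
$$

**Lemma 1.** *Every solution of*

$$
B^TB-I=0,\qquad B^TDB-D'=0,\qquad G(B)+G(B)^T=0 \tag{3}
$$

*has the form $B=\operatorname{diag}(Z,U_1,\dots,U_s)$, where $Z$ solves (2) and the $U_i$ are orthogonal. Every solution $Z$ of (2) occurs in this way.*

*Proof.* The first equation gives $BB^T\preceq I$. The first two together give

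$$
\|DB-BD'\|_F^2=\operatorname{tr}(D^2BB^T)-\operatorname{tr}(D'^2)\le\operatorname{tr}(D^2)-\operatorname{tr}(D'^2)=0.
$$

So they hold exactly when $B=\operatorname{diag}(Z,U_1,\dots,U_s)$ with $Z^TZ=I$ and all $U_i$ orthogonal.

For such $B$, the matrix $G(B)$ vanishes outside the blocks $(i,0)$ with $i\ge1$. The third equation therefore reads

$$
U_i^T(R_i+I)\hat Z=(R_i-I)\hat Z\qquad(i=1,\dots,s).
$$

An orthogonal $U_i$ with this property exists if and only if $(R_i+I)\hat Z$ and $(R_i-I)\hat Z$ have the same Gram matrix. The difference of these Gram matrices is $4\hat Z^TR_i\hat Z$. ∎

A *matrix program* of order $r$ is a sequence of $r\times r$ matrices $M_1,\dots,M_\ell$, called lines. The first line is the input $T$. Each later line is a constant matrix, or the sum or the product of two earlier lines. Some lines are marked as outputs, and $T$ is *accepted* if all outputs vanish.

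**Lemma 2.** *Given a matrix program and numbers $\rho_1,\dots,\rho_\ell>0$, there is a system (2) with $g=2r$, $h=2(\ell+1)r$ and $2\le s\le3\ell+2$ such that:*

(a) *every solution $Z$ has $(M_t(T)/\rho_t,\ 0)$ as its $t$-th block of $r$ rows, for $t=1,\dots,\ell$ and some accepted input $T$;*

(b) *every accepted $T$ with $\sum_t\|M_t(T)\|^2/\rho_t^2\le1$ occurs in this way.*

*Proof.* Let $y=(u,v)$ with $u,v\in\mathbb R^r$. Split $Zy$ into blocks $a_1,\dots,a_{\ell+1},b_1,\dots,b_{\ell+1}\in\mathbb R^r$. Requiring a quadratic form in $(Zy,y)$ to vanish for all $y$ is an equation $\hat Z^TR\hat Z=0$. We impose the identities

$$
\sum_{t=1}^{\ell+1}|a_t|^2=|u|^2,\qquad \sum_{t=1}^{\ell+1}|b_t|^2=|v|^2,\qquad v^Ta_t=b_t^Tu\quad(t\le\ell).
$$

For $2\le t\le\ell$ we also impose

$$
\rho_t\,v^Ta_t=
\begin{cases}
v^TCu&\text{if }M_t\text{ is the constant }C,\\
\rho_i\,v^Ta_i+\rho_j\,v^Ta_j&\text{if }M_t=M_i+M_j,\\
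\rho_i\rho_j\,b_i^Ta_j&\text{if }M_t=M_iM_j.
\end{cases}
$$

Finally, we impose $v^Ta_t=0$ for each output line.

The first two identities imply $Z^TZ=I$. Setting $u=0$ in the first and $v=0$ in the second shows that $a_t=A_tu$ and $b_t=A_t'v$ for some matrices $A_t,A_t'$. The third gives $A_t'=A_t^T$ for $t\le\ell$, so $b_i^Ta_j=v^TA_iA_ju$. By induction, $\rho_tA_t=M_t(T)$ for $T=\rho_1A_1$, and $T$ is accepted. This proves (a).

For (b), take $A_t=M_t(T)/\rho_t$ and $A_t'=A_t^T$ for $t\le\ell$. Let $A_{\ell+1}$ and $A_{\ell+1}'$ be the positive semidefinite square roots of $I-\sum_{t\le\ell}A_t^TA_t$ and $I-\sum_{t\le\ell}A_tA_t^T$. ∎

For $d\ge1$, put

$$
q=2^d,\qquad J=\{0,\dots,2q-1\}^d,\qquad J_0=\{0,\dots,q-1\}^d.
$$

Index rows and columns by $J$, so that $r=2^{d^2+d}$. Write $\circ$ for the entrywise product.

The next lemma combines three known ideas: the degeneration of matrix multiplication to independent products (Strassen, 1987), interpolation to make a degeneration exact (Bini, 1980), and digit vectors to keep the degree small (Behrend, 1946).

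**Lemma 3.** *There is a sequence of $2^{O(d)}$ program lines that computes $M\circ M'$ from any matrices $M,M'$ supported on $J_0\times J_0$. Its constants have bit size $2^{O(d)}$. If the entries of $M,M'$ are $O(1)$, every line has norm at most $2^{2^{O(d)}}$.*

*Proof.* Let $P_{c,a}$ be the diagonal projection onto the indices $i\in J$ with $i_c=a$. For constant matrices $C_{c,a}$, apply the map

$$
M\longmapsto\sum_{a=0}^{2q-1}P_{c,a}\,M\,C_{c,a}
$$

for $c=1,\dots,d$ in turn. This takes $O(dq)$ lines and multiplies row $i$ on the right by $C_{1,i_1}\cdots C_{d,i_d}$. The same can be done for columns. We use this in two ways.

First, let $C_{c,a}$ be the cyclic shift by $a$ in coordinate $c$. The row version applied to $M$ and the column version applied to $M'$ give matrices with

$$
\tilde M_{i,\,i+l}=M_{il},\qquad \tilde M'_{i+l,\,l}=M'_{il},
$$

where addition is modulo $2q$.

Second, diagonal matrices $C_{c,a}$ let us multiply each entry $(i,j)$ by $z^{\sum_c\phi(i_c,j_c)}$, for any fixed $z>0$ and any function $\phi$. In $\mathbb Z^d$ we have

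$$
|i+l-j|^2=|i-j|^2+\big(|l|^2-2j^Tl\big)+2i^Tl,
$$

and each of the three terms is such a sum over coordinates. Weight $\tilde M$ by the first term and $\tilde M'$ by the second, multiply the two matrices, and weight the product by the third. In $O(dq)$ lines we obtain

$$
\Phi(z)_{il}=\sum_{j\in J}z^{|i+l-j|^2}\,\tilde M_{ij}\tilde M'_{jl}.
$$

This matrix is supported on $J_0\times J_0$. For $i,l\in J_0$, the integer sum $i+l$ lies in $J$. Hence $\Phi$ is a polynomial in $z$ of degree at most $K=4dq^2$ with constant term $M\circ M'$. Its finite difference of order $K+1$ vanishes, so

$$
M\circ M'=\sum_{z=1}^{K+1}(-1)^{z+1}\binom{K+1}{z}\Phi(z).
$$

The total is $O(d^2q^3)$ lines.

The exponents in the diagonal constants have modulus at most $8q^2$. Thus all constants have the common denominator $((K+1)!)^{8q^2}$ and bit size $2^{O(d)}$. Each entry of a line is a sum of at most $r(K+1)$ terms, each of size $O(1)\cdot2^{K+1}(K+1)^{O(dq^2)}$. This gives the norm bound. ∎

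### Proof of Theorem 2

*Step 1: permuting entries.* Let $d$ be least with $2^{2d^2}\ge3L$. Then $d=O(\sqrt{\log L})$ and $r\le\sqrt{3L}\,2^{3d}$. Identify the positions in $J_0\times J_0$ with strings of $2d^2$ bits.

By Beneš (1965), every permutation of these strings is a composition of $4d^2-1$ layers, which can be found in polynomial time. Each layer swaps some of the pairs of strings that differ in one prescribed bit. On a matrix supported on $J_0\times J_0$, a layer acts as

$$
M\mapsto M+E\circ(\Pi M-M)\qquad\text{or}\qquad M\mapsto M+E\circ(M\Pi-M).
$$

Here $\Pi$ is the permutation matrix that flips the bit, and $E$ is the indicator of the swapped positions. By Lemma 3, any fixed permutation of the entries costs $2^{O(d)}$ lines.

*Step 2: the program.* Give each occurrence of an unknown in the system its own position in $J_0\times J_0$, placing an occurrence of $x_1$ at $(0,0)$. Let $T_0$ be the input $T$ with its entries outside $J_0\times J_0$ set to zero. It is computed by two multiplications with a projection.

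Let $\pi$ permute the positions of each unknown cyclically. Let $\sigma$ permute the three positions of each sum or product equation cyclically, so that $\sigma T_0$ and $\sigma^2T_0$ hold its second and third entries at its first position. Let $E_+,E_\times,E_=$ indicate the first positions of the equations of each type. Let $\Xi$ hold the constants $\xi$ at the positions indicated by $E_=$, and zeros elsewhere. The two outputs are $T_0-\pi T_0$ and

$$
E_+\circ(T_0+\sigma T_0-\sigma^2T_0)+E_\times\circ(T_0\circ\sigma T_0-\sigma^2T_0)+E_=\circ T_0-\Xi .
$$

An input is accepted exactly when all occurrences of each unknown carry the same value and these values solve the system.

Add a line $M_\star=E_{00}TE_{00}$, where $E_{00}$ is the matrix unit at $(0,0)$. The program has $\ell=2^{O(d)}$ lines.

Suppose that $T$ has entries in $[-2,2]$. Then all factors of entrywise products have entries $O(1)$, so every line has norm at most $2^{2^{O(d)}}$. Also $\|M_\star\|\le2$. Take $\rho_\star=4$, and let all other $\rho_t$ equal a sufficiently large power of two with $2^{O(d)}$ bits. Then $\sum_t\|M_t\|^2/\rho_t^2\le1$ for all such $T$ and all constants $\xi\in[0,1]$.

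*Step 3: the environments.* Apply Lemma 2 and then Lemma 1. We obtain $m=O(\ell^2r)\le\sqrt L\,2^{O(d)}$. Also $p-m=h-g\le w\le m$, so $p\le2m$.

The three left sides in (3) have the form $\binom{-B}{I}^TQ_e\binom{-B}{I}$ for symmetric matrices $Q_2,Q_3,Q_4$, with $Q_2=\operatorname{diag}(I_p,-I_m)$. Choose a power of two $\kappa\le1/2$, of bit size $2^{O(d)}$, such that $\|\kappa Q_e\|\le1/5$ for all values of the constants $\xi$. Put

$$
V^1=I,\qquad V^e=I+\kappa Q_e\quad(e=2,3,4).
$$

Then $\mathcal B(V)$ is the solution set of (3).

*Step 4: the properties.* Let $\Lambda$ read $T=\rho_1A_1$ from $B$ and return one entry for each unknown, using $T_{00}$ for $x_1$. Lemmas 1 and 2 give (a), where a solution in $[-2,2]^\nu$ is extended to $T$ by zeros.

The row of $B$ holding row $0$ of $M_\star/4$ is $(x_1/4,0,\dots,0)$. Relabel the predictors so that this row comes first. Since $B^TB=I$, we obtain (b).

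For (c), suppose that the covariance forms of $(X_S,Y)$ agree on an $m$-dimensional subspace. The form $V^2-V^1$ is positive definite on the predictor coordinates, so this subspace contains no nonzero vector $(x,0)$. It is therefore a graph, and $V\in\mathcal W_S$.

Property (d) follows from the explicit construction and the stated bit sizes.

For (e), the matrix $\Xi$ enters only the identity for its own constant line. Changing one $\xi$ by $\epsilon$ changes two entries of one $R_i$ by $|\epsilon|/2$. This $R_i$ occurs in four disjoint blocks of $Q_4$ and does not occur in $Q_2$ or $Q_3$. So $V^4$ changes by $\sqrt2\,\kappa|\epsilon|\le|\epsilon|$ in Frobenius norm. ∎

### Proof of Theorem 3

(a) It suffices to take $k=4$, since further environments can repeat $V^1$. Let $L=\lfloor m^22^{-C\sqrt{\log m}}\rfloor$, with $C$ so large that Theorem 2 uses at most $m$ targets. Put $\lambda=L-5$.

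We use repeated squaring, a classical source of small residuals in real algebraic geometry (see, for example, Kollár, 1999). Consider the elementary system of size $L$

$$
o=1,\qquad y_0+y_0=o,\qquad y_ty_t=y_{t+1}\quad(0\le t<\lambda),
$$

$$
x_1+x'=o,\qquad x'y_\lambda=x'',\qquad x''=\xi .
$$

It forces $y_\lambda=\epsilon$, where $\epsilon=2^{-2^\lambda}$. For $\xi=0$ its unique solution has $x_1=1$. For $\xi=\epsilon$ its unique solution has $x_1=0$. Both solutions have all coordinates in $[0,1]$. Let $V$ and $U$ be the respective tuples given by Theorem 2.

To reach exactly $m$ targets, append targets that are standard Gaussian and independent of everything else in every environment. Since $V^2-V^1=U^2-U^1$ is positive definite on the predictors, the new columns of any invariant $B$ vanish. The proof of Theorem 2(c) is unaffected.

By Theorem 2, the tuple $V$ has the stated bit size, eigenvalues and coefficients. In particular $V\notin\mathcal W_S$, and hence $V\notin\overline{\mathcal W}_S$. Proposition 2 gives $n^*(V,S)<\infty$.

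On the other hand, $U\in\mathcal W_S$. The two tuples differ only in environment 4, where $\|V^4-U^4\|_F\le\epsilon$. The eigenvalues $\mu_i$ of $(U^4)^{-1/2}V^4(U^4)^{-1/2}$ are at least $2/3$. So the Kullback–Leibler divergence for one observation is

$$
\frac12\sum_i(\mu_i-1-\log\mu_i)\le\frac12\sum_i(\mu_i-1)^2\le\frac{25}{32}\,\epsilon^2 .
$$

By Pinsker's inequality, a test of level $0.05$ has power at most $0.05+\epsilon\sqrt{n/2}$ at $V$. Therefore

$$
n^*(V,S)\ge\epsilon^{-2}=2^{2^{\lambda+1}},\qquad \lambda=m^{2-o(1)}.
$$

(b) We may assume that $S=\{1,\dots,p\}$, that $V$ has integer entries, and that $V\notin\overline{\mathcal W}$. By Proposition 1(b),

$$
\mu=\min\Big\{\sum_e\|O^T(V^e-V^1)O\|_F^2:\ O\in\mathbb R^{N\times m},\ O^TO=I\Big\}>0 .
$$

We use the following consequence of the main theorem of Jeronimo et al. (2013). Let a compact subset of $\mathbb R^\nu$ be defined by $c$ polynomial equations. Suppose that these polynomials and an objective polynomial have degree at most four and integer coefficients bounded by $A$. If the minimum of the objective is positive, it is at least $(A+\nu+c)^{-2^{O(\nu)}}$.

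With $\nu=Nm$, this gives $\mu\ge2^{-\tau2^{O(Nm)}}$. For any $U\in\mathcal W$, an orthonormal basis of its common subspace shows that $\mu\le4km\|V-U\|^2$. Hence $\Delta^2\ge\mu/(4km)$, and Proposition 2 completes the proof. ∎

### Proof of Theorem 4

*Upper bounds.* By Definition 1 and Proposition 1(b), each of the two problems asks whether a system of quadratic equations in $O(m^2)$ real unknowns has a solution. Both therefore lie in $\exists\mathbb R$. Summing squares gives a single equation of degree four, whose solvability is decidable in time $2^{O(m^2)}\tau^{O(1)}$ (Renegar, 1992).

*The reduction.* Again take $k=4$. Start from an elementary system whose only constant equation is $o=1$ and whose solutions all have coordinates in $[-2,2]$. Introduce new unknowns $x_1,o'$, and replace $o=1$ by

$$
o'=1,\qquad o+x_1=o'.
$$

The new system always has the solution $x_1=o'=1$ with all other unknowns zero. (Dörfler et al. (2024) plant a solution for a similar purpose.) Its solutions with $x_1=0$ correspond to those of the original system.

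Apply Theorem 2. Then $\mathcal B(V)$ is nonempty, so $V$ comes from a model (1). For $S=\{2,\dots,p\}$, both $V\in\mathcal W_S$ and $V\in\overline{\mathcal W}_S$ are equivalent to the solvability of the original system.

*Hardness in (a).* It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all unknowns in $[1/2,2]$ (Abrahamsen et al., 2018). Express each range condition as $(x-1/2)(2-x)=s^2$ with a new unknown $s$. All these equations split into elementary ones, with $o=1$ as the only constant equation and with all auxiliary values in $[-2,2]$. The reduction then applies.

*The lower bound in (b).* Given a 3-SAT formula with $c$ clauses, impose $o=1$, and impose $xx=x$ and $x+\bar x=o$ for each variable. For each clause, require the product of its three negated literals to equal an unknown $z$ with $z+z=z$. This gives an elementary system of size $O(c)$ whose solutions are the satisfying assignments.

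The reduction produces an instance with $m\le c^{1/2+o(1)}$ and $\tau=c^{o(1)}$. An algorithm with running time $2^{O(m^{2-\epsilon})}\tau^{O(1)}$ would therefore solve 3-SAT in time $2^{o(c)}$. ∎

## References

Abrahamsen, M., Adamaszek, A. and Miltzow, T. (2018). The art gallery problem is $\exists\mathbb R$-complete. *Proceedings of STOC*, 65–73.

Amer, M. (1976). *Quadratische Formen über Funktionenkörpern*. Dissertation, Universität Mainz.

Barvinok, A. (1993). Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry* 10, 1–13.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32, 331–332.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

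Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 87–97.

Borriero, M., Lupparelli, M., Marchetti, G. M. and Vinciotti, V. (2026). Causal invariance in graphical models with latent variables. arXiv:2606.13281.

von Bünau, P., Meinecke, F. C., Király, F. and Müller, K.-R. (2009). Finding stationary subspaces in multivariate time series. *Physical Review Letters* 103, 214101.

Dörfler, J., van der Zander, B., Bläser, M. and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Hassett, B., Kollár, J. and Tschinkel, Y. (2022). Rationality of even-dimensional intersections of two real quadrics. *Commentarii Mathematici Helvetici* 97, 183–207.

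Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530.

Jeronimo, G., Perrucci, D. and Tsigaridas, E. (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization* 23, 241–255.

Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. arXiv:math/9904161.

Leep, D. B. The Amer–Brumer theorem over arbitrary fields. Preprint, University of Kentucky.

Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society B* 78, 947–1012.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* 13, 255–299.

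Rothenhäusler, D., Bühlmann, P. and Meinshausen, N. (2019). Causal Dantzig. *Annals of Statistics* 47, 1688–1722.

Schulman, L. J. and Srivastava, P. (2016). Stability of causal inference. *Proceedings of UAI*.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376, 406–443.

Wang, Z., Hu, Y., Bühlmann, P. and Guo, Z. (2024). Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850.

Witt, E. (1937). Theorie der quadratischen Formen in beliebigen Körpern. *Journal für die reine und angewandte Mathematik* 176, 31–44.
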